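# Iterated Plug-in Threshold Selection for High Dimensional Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Chen (2014) suggested tuning the thresholding covariance estimator by substituting the current estimate into the formula for its Frobenius risk, minimizing over the threshold level, and repeating. We determine what this iteration selects and how much risk it gives away. For Gaussian data with a covariance of bounded spectral norm, the iteration terminates with high probability, but its limit can be inconsistent for the optimal level. The resulting inefficiency is unbounded, yet grows very slowly. For unit variances, the worst ratio of its risk to that of the best threshold is asymptotically $\{\log\log p/(64\pi)\}^{1/4}$. A vanishing correction of the selected level brings the ratio down to one, uniformly and without a sparsity assumption or sample splitting. For comparison, cross-validation with the split of Bickel and Levina (2008) can lose a factor of order $\log p$.

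**Key Words and Phrases:** Hard thresholding; Iterated plug-in; Large $p$, small $n$; Oracle inequality; Ratio optimality.

## 1 Introduction

When the number of variables $p$ far exceeds the sample size $n$, the sample covariance $S_n$ must be regularized before it can estimate the population covariance $\Sigma$. For unordered variables the standard device is to set the small entries of $S_n$ to zero (Bickel and Levina, 2008; El Karoui, 2008). This attains the minimax rates over sparse classes (Cai and Zhou, 2012). Rate results, however, do not identify the best threshold for the matrix at hand.

The existing theory of threshold selection for covariances mainly concerns cross-validation (CV). Bickel and Levina (2008, Theorem 4) showed that CV matches the oracle threshold at those matrices of an $\ell_q$ class whose oracle loss has the worst order possible in the class. Cai and Liu (2011) obtained rates for CV with entrywise thresholds. Boileau et al. (2021) treated general lists of candidate estimators, and Fang, Wang and Feng (2013) compared CV numerically with the bootstrap.

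More is known for independent normal means. Abramovich et al. (2006) proved sharp minimaxity of false discovery rate thresholding. Jiang and Zhang (2009, 2013) proved the stronger property of ratio optimality for general empirical Bayes estimation and for soft thresholding. Their threshold theory excludes the hard rule, whose discontinuity also obstructs Stein's risk estimate (Deledalle, Peyré and Fadili, 2013).

Qiu and Chen (2014) constructed a ratio consistent band width selector for the banding estimator. In their Section 6 they proposed a different scheme for thresholding. They derived the leading term of the Frobenius risk, and minimized it repeatedly with $\Sigma$ replaced by the latest thresholded estimate. Iterations of this kind are classical in ridge regression (Hoerl and Kennard, 1976) and kernel smoothing (Gasser, Kneip and Köhler, 1991). This one was supported by simulation, and we know of no analysis of it. It treats its own false positives as signals, so it is not clear that it should work at all.

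We ask where the iteration ends, and how its end point compares with the best threshold for each $\Sigma$. We show that it terminates, and that the analogue of Qiu and Chen's consistency theorem is false for it. The main result gives its worst-case risk ratio with the exact constant. The proof also yields a corrected selector that is ratio optimal at every covariance of bounded spectral norm with variances bounded below. This includes the matrices that are easier than the worst case, which the theorem of Bickel and Levina leaves out and at which their selector can fail.

Section 2 sets out the model and the iteration. Section 3 studies its limit, and Section 4 its risk and the correction. Section 5 treats CV, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Covariance Class and Assumptions

Let $S_n=(\hat\sigma_{ij})=n^{-1}\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)'$. Fix constants $1\le\omega<\nu$ and $B>\omega^2$, and define
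$$\mathcal U=\{\Sigma=(\sigma_{ij})\text{ positive definite}:\ 1\le\sigma_{ii}\le\omega\text{ for all }i,\ \lambda_{\max}(\Sigma)\le\nu\}.$$
The lower bound on the variances only fixes the scale.

**Assumption 1.** *As $n\to\infty$, $p/n\to\infty$ and $\log p=o(n^{1/3})$.*

**Assumption 2.** *$X_1,\dots,X_n$ are independent $N(\mu,\Sigma)$ vectors with $\Sigma\in\mathcal U$.*

Normality and the bound on $\log p$ are the conditions under which Qiu and Chen formulated their procedure. The letters $c,C$ denote positive constants. All $o(1)$ terms are bounded by deterministic null sequences, uniformly over $\mathcal U$ and over the stated ranges of the other variables. We write $a\sim b$ for $a=\{1+o(1)\}b$, and $a\preceq b$ for $a\le\{1+o(1)\}b$.

For $t\in[0,B]$, the thresholding estimator is
$$\hat\Sigma_t=\big(\hat\sigma_{ij}\,\mathrm I\{|\hat\sigma_{ij}|\ge\sqrt{2t\log p/n}\}\big).$$
For a possibly random level $\hat t$, put $\mathcal R(\hat t)=\mathrm E\|\hat\Sigma_{\hat t}-\Sigma\|_F^2$. The oracle risk is $\mathcal R^*=\inf_{t\in[0,B]}\mathcal R(t)$.

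Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and upper tail. Let $\Psi(x)=\int_x^\infty z^2\phi(z)dz=x\phi(x)+\bar\Phi(x)$. The risk of thresholding $w\sim N(\theta,g^2)$ at $\lambda$ is
$$r(\lambda,\theta,g)=g^2\Psi\Big(\frac{\lambda-\theta}g\Big)+g^2\Psi\Big(\frac{\lambda+\theta}g\Big)+\theta^2P(|w|<\lambda).\tag{2.1}$$
At a matrix $A=(a_{ij})$, the objective function (6.3) of Qiu and Chen is
$$\mathrm{Obj}(t,A)=n^{-1}\sum_{i,j}r\Big(\sqrt{2t\log p},\ \sqrt n\,a_{ij},\ (a_{ii}a_{jj}+a_{ij}^2)^{1/2}\Big).$$
Their target level and their iteration are
$$t^*=\underset{t\in[0,B]}{\arg\min}\ \mathrm{Obj}(t,\Sigma),\qquad \hat t_h=\underset{t\in[0,B]}{\arg\min}\ \mathrm{Obj}(t,\hat\Sigma_{\hat t_{h-1}}),\quad h\ge1.\tag{2.2}$$
We take the smallest minimizer, and write $\hat t_\infty=\limsup_h\hat t_h$. In the negligible event that a diagonal entry has been set to zero, we leave the level unchanged.

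Qiu and Chen start from a CV level $\hat t_0$. We allow any start, random or not, in $[t_\circ,B]$, where $t_\circ$ is a deterministic sequence with
$$t_\circ\log p\to\infty\quad\text{and}\quad t_\circ\log p\le\log(p/n).$$
An example is $t_\circ=1-\log n/\log p$. Section 5 shows that the CV start lies in this range with high probability.

The following uniform law lets us evaluate the loss at a random level, despite the dependence among the entries of $S_n$.

**Proposition 1.** *Under Assumptions 1 and 2, $t^*>t_\circ$ for large $n$, and there is an event $\mathcal E$ of probability $1-O(p^{-6})$ on which*
$$\|\hat\Sigma_t-\Sigma\|_F^2\sim\mathrm{Obj}(t,\Sigma)\sim\mathcal R(t)\ \text{ for all }t\in[t_\circ,B],\qquad \min_{t\in[0,B]}\|\hat\Sigma_t-\Sigma\|_F^2\sim\mathcal R^*.$$

The same event $\mathcal E$ is used below, with $n$ sufficiently large.

## 3 Limit of the Iteration

**Theorem 1.** *Under Assumptions 1 and 2, the following holds on $\mathcal E$ for every $\hat t_0\in[t_\circ,B]$. The sequence $\hat t_h$ stays in $[t_\circ,B]$. It increases strictly up to some index, possibly zero, and is nonincreasing afterwards. It reaches a fixed point of (2.2) in finitely many steps.*

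To locate the fixed point, we calibrate the number and size of the nonzero entries in the manner of Donoho and Jin (2004). For $0<\beta<\gamma<B$, let
$$\tau_1=\frac{(\gamma+\beta)^2}{4\gamma},\qquad \tau_2=\big\{\sqrt{2(\gamma+\beta)}-\sqrt\gamma\big\}^2 .$$
For $j=1,2$, the number $\sqrt{\tau_j}$ is the root in $(0,\sqrt\gamma)$ of
$$x^2=\beta+(\sqrt\gamma-x)^2/j.\tag{3.1}$$
Hence $\beta<\tau_2<\tau_1<\gamma$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\Sigma$ have unit diagonal and $p^{2-\beta+o(1)}$ nonzero off-diagonal entries, each of absolute value $\sqrt{2\gamma\log p/n}$. If $\tau_2<1$, then for every start $\hat t_0\in[t_\circ,\gamma]$,*
$$t^*\to\tau_1\qquad\text{and}\qquad\hat t_\infty\xrightarrow{p}\tau_2.$$

Thus the iteration moves away from $t^*$ even if it is started there. For instance, take $p=n^2$, $B=2.5$, $\gamma=2$, and a banded matrix of band width $\lfloor p^{1/5}\rfloor$. Then $\beta=0.8$, $\tau_1=0.98$ and $\tau_2\approx0.907$.

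The divisor $j=2$ in (3.1) has a simple source. The plug-in objective adds noise to entries that are already noisy, which doubles the variance around the signals.

## 4 Risk of the Iteration and an Efficient Selector

Define
$$\rho_p=\Big(\frac{\log\log p}{64\pi}\Big)^{1/4}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) On $\mathcal E$, for every $\hat t_0\in[t_\circ,B]$ and every $h$ with $2B\log p\le h\le\infty$,*
$$\|\hat\Sigma_{\hat t_h}-\Sigma\|_F^2\preceq\min_{\hat t_0\le t\le B}\mathrm{Obj}(t,\Sigma)+\omega^2\rho_p\,\mathcal R^*.$$

*(ii) There are matrices $\Sigma_n\in\mathcal U$ for which, on $\mathcal E$, every fixed point $t\in[0,B]$ of (2.2) satisfies $\|\hat\Sigma_t-\Sigma_n\|_F^2\succeq\omega^2\rho_p\mathcal R^*$.*

*Consequently, if $\hat t_0=t_\circ$ or $\hat t_0=t^*$, then*
$$\sup_{\Sigma\in\mathcal U}\frac{\mathcal R(\hat t_\infty)}{\mathcal R^*}\sim\omega^2\Big(\frac{\log\log p}{64\pi}\Big)^{1/4}.\tag{4.1}$$

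Here is an informal account of the rate when $\omega=1$. Measure the threshold $\lambda$ in standard errors, and suppose the signals lie $u$ standard errors above it. Each signal then costs about $1+\lambda^2\bar\Phi(u)$, in units of $1/n$.

Because of the doubled variance, a fixed point admits false positives costing about $\lambda e^{-u^2/4}/(2\sqrt\pi)$ per signal. This is nearly the geometric mean of $1$ and $\lambda^2\bar\Phi(u)$, so it is nearly bounded by their sum. The only excess is a factor $\sqrt u$ from Mills' ratio. The two terms balance at $u^2\approx2\log\log p$, which gives the fourth root.

A very small increase of the level removes the excess false positives and loses almost no signal. For any $h$ with $2B\log p\le h\le\infty$, define
$$\tilde t=\min\Big\{B,\ \hat t_h+\frac{\log(1+\hat t_h\log p)}{\log p}\Big\}.\tag{4.2}$$

**Theorem 4.** *Under Assumptions 1 and 2, let $\hat t_0=t_\circ$. Then $\|\hat\Sigma_{\tilde t}-\Sigma\|_F^2\sim\min_{t\in[0,B]}\|\hat\Sigma_t-\Sigma\|_F^2$ on $\mathcal E$, and*
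$$\sup_{\Sigma\in\mathcal U}\big|\mathcal R(\tilde t)/\mathcal R^*-1\big|\to0.$$

The corrected level therefore matches even the best level chosen in hindsight for the observed sample. Since the correction tends to zero, $\tilde t$ remains inconsistent for $t^*$ in the setting of Theorem 2.

## 5 Extension to the Cross-Validation Start

Split the sample a fixed number $N$ of times, independently of the data, into parts of sizes $n_1$ and $n_2$. Let $S_1^v$ and $S_2^v$ be the sample covariances from the $v$th split. Let $D_t$ threshold a matrix at $\sqrt{2t\log p/n}$. The level $\hat t_{BL}$ of Bickel and Levina minimizes $\sum_v\|D_t(S_1^v)-S_2^v\|_F^2$ over $[0,B]$. Both they and Qiu and Chen take $n_2\sim n/\log n$.

**Proposition 2.** *Under Assumptions 1 and 2, let $n^{2/3}\le n_2=o(n)$. With probability $1-O(p^{-6})$, $\hat t_{BL}\ge t_\circ$ and the following hold.*

*(i) If $n_2\log p=O(n)$, then $\|\hat\Sigma_{\hat t_{BL}}-\Sigma\|_F^2\le C\mathcal R^*$. If $n_2\log p=o(n)$, then $C$ may be replaced by $1+o(1)$.*

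*(ii) If $n_2\sim n/\log n$ and $\log p\ge(\log n)^3$, then $\|\hat\Sigma_{\hat t_{BL}}-\Sigma\|_F^2\ge c(\log p)\mathcal R^*$ for a suitable deterministic tridiagonal $\Sigma\in\mathcal U$.*

Suppose $p$ grows polynomially in $n$. By part (i), the algorithm with its original CV start has loss $\preceq\omega^2\rho_p\mathcal R^*$ with high probability. At the matrices $\Sigma_n$ of Theorem 3, iterating to convergence multiplies the loss of that start by a diverging factor.

Theorem 2 also covers the CV start. Its hypotheses force polynomial growth, since $\|\Sigma\|_F^2\le\nu^2p$ and $\beta<1$. Its proof shows that levels above $\gamma$ lose a factor of order $\log p$, so $\hat t_{BL}\le\gamma$ with high probability.

## 6 Discussion

The factor $\rho_p$ is below one for every realistic $p$. So (4.1) rules out an oracle inequality with a constant factor, but its practical message is favorable: the bias in the selected level costs very little. Full efficiency is available from (4.2) without splitting the sample, or from CV with a smaller validation sample such as $n_2=\lceil n^{2/3}\rceil$.

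Our results are asymptotic, and we report no simulations. Table 4 of Qiu and Chen shows an upward bias for $p\ge200$ and $n\le60$. There $\log p>n^{1/3}$ and the matrices differ from those of Theorem 2, so we do not claim to explain that bias. Non-Gaussian data and the case $p\asymp n$ are not covered.

## Appendix

**Notation.** We use the scale $\lambda=\sqrt{2t\log p}$. The levels $\lambda_\circ,\lambda^*,\lambda_h,\tilde\lambda,\Lambda$ correspond to $t_\circ,t^*,\hat t_h,\tilde t,B$. Put $I=[\lambda_\circ-1,\Lambda]$, and note that $\lambda_\circ\to\infty$. For each of the $p^2$ pairs $e=(i,j)$, let
$$y_e=\sqrt n\,\hat\sigma_e,\qquad\theta_e=\sqrt n\,\sigma_e,\qquad s_e^2=\sigma_{ii}\sigma_{jj},\qquad g_e^2=s_e^2+\sigma_e^2,$$
and let $\hat s_e,\hat g_e$ be the sample versions of $s_e,g_e$. Define
$$L(\lambda)=\sum_e\big(y_e\mathrm I\{|y_e|\ge\lambda\}-\theta_e\big)^2,\quad R(\lambda)=\sum_er(\lambda,\theta_e,g_e),\quad F(\lambda)=\sum_er(\lambda,0,s_e).$$
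Thus $L/n$ is the loss, $R/n=\mathrm{Obj}(t,\Sigma)$, and $F$ measures the cost of false positives. Put $R^*=R(\lambda^*)$. Note that $L(\infty)=R(\infty)\le\nu^2np$.

For an interval $J$, write $VJ=\sum_ey_e^2\,\mathrm I\{|y_e|\in J\}$. By the triangle inequality,
$$|L(a)^{1/2}-L(b)^{1/2}|\le V[a,b)^{1/2},\qquad0\le a\le b\le\infty.\tag{A.1}$$
Let $\phi_g$ be the $N(0,g^2)$ density. Differentiation gives
$$\partial_\lambda r(\lambda,\theta,g)=\lambda\{(2\theta-\lambda)\phi_g(\theta-\lambda)-(2\theta+\lambda)\phi_g(\theta+\lambda)\}.\tag{A.2}$$
If $g\le2\omega$, $\lambda\to\infty$ and $\lambda\le3\theta/2$, the second term is negligible relative to the first, since their ratio is at most $7e^{-2\theta\lambda/g^2}$.

For $x\ge1$ we have $x/2\le-\Psi'(x)/\Psi(x)\le x$. Therefore
$$e^{-(b^2-a^2)/2}\le F(b)/F(a)\le e^{-(b^2-a^2)/(4\omega^2)},\qquad\omega\le a\le b.\tag{A.3}$$

We also use the following *stability* property. Let $1\le\lambda\le C\Lambda$, $|\theta|\le C\Lambda$ and $g\in[1/2,2\omega]$. Changing $\lambda$ by $d_1$ and $g$ by $d_2$ within these ranges changes the logarithm of each nonzero term of (2.1), and of $\phi_g(\theta-\lambda)$, by $O(\Lambda|d_1|+\Lambda^2|d_2|)$. Indeed, the logarithmic derivatives of $\phi$ and $\Psi$ are $O(1+|x|)$, and $P(|w|<\lambda)=\int_{-1}^1\lambda\phi_g(\lambda x-\theta)dx$.

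**Lemma A1.** *Uniformly in $\theta\ge0$ and $g\in[1/2,2\omega]$, as $\lambda\to\infty$ and $a\to\infty$:*

*(i) $r(\lambda,\theta,g)\ge c\min(\theta^2,1)$, and $r(\lambda',\theta,g)\ge r(\lambda,0,g)/2$ for $0\le\lambda'\le\lambda$.*

*(ii) $r(\lambda,\theta,g)\preceq r(\lambda',\theta,g)+r(\lambda,0,g)\,\mathrm I\{\theta\le\lambda^{-2}\}$ for $\lambda\le\lambda'\le\infty$.*

*(iii) $\partial_\lambda\log r(\lambda,\theta,g)\le C\sqrt{\log\lambda}$.*

*(iv) If $x\ge a$, $|v-a|\le1$ and $b>v$, then $r(b,x,g)>r(v,x,g)$. If also $b\ge v+1/a$ and $x\le b+1$, the difference is at least $cx^2/a$.*

**Proof.** Put $u=(\theta-\lambda)/g$. Uniformly in $\theta\ge0$,
$$P(|w|<\lambda)=\bar\Phi(u)-\bar\Phi(u+2\lambda/g)\sim\bar\Phi(u).$$

(i) Use the third term of (2.1) if $\theta\le\lambda$, and the first term otherwise. For the second claim, the first term of $r(\lambda',\theta,g)$ is at least $g^2\Psi(\lambda/g)$.

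(ii) The difference of the two risks is $\mathrm E[\{(w-\theta)^2-\theta^2\}\mathrm I\{\lambda\le|w|<\lambda'\}]$. The integrand is positive only if $|w-\theta|\ge\max(\lambda/2,\lambda-\theta)$. For $\theta\le\lambda^{-2}$, the difference is thus at most $r(\lambda-\lambda^{-2},0,g)\sim r(\lambda,0,g)$. Otherwise it is at most $r(\lambda/2,0,g)=o(\lambda^{-4})$, and (i) applies.

(iii) By (A.2), $\partial_\lambda r\le\theta^2\phi(u)/g$. If $u\le3\sqrt{\log\lambda}$, use $r\succeq\theta^2\bar\Phi(u)$ and $\phi(u)/\bar\Phi(u)\le1+\max(u,0)$. Otherwise $\theta^2\phi(u)\le C$ and $r\ge c$.

(iv) If $b\ge3x/2$, then $r(b,x,g)\succeq x^2$, while $r(v,x,g)\le g^2+\Phi(2)x^2$. This gives both claims. If $b<3x/2$, the derivative (A.2) is positive on $[v,b]$. Under the additional conditions, $[v,b]$ contains an interval of length $1/a$ within distance 2 of $x$. There the derivative is at least $cx^2$. □

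We sum over $e$, using $g_e\ge s_e$ in (i) and stability in (ii). For $\lambda\in I$ this gives
$$R(\lambda)\ge c\,\#\{e:|\theta_e|\ge1\}\ge cp,\qquad F(\lambda)\le2R(\lambda')\quad(0\le\lambda'\le\lambda),\tag{A.4}$$
$$R(\lambda)\preceq R(\lambda')+F(\lambda)\quad(\lambda\le\lambda'\le\infty),\tag{A.5}$$
$$R(\lambda')\preceq R(\lambda)\quad(\lambda\le\lambda'\le\lambda+\lambda^{-1/2}).\tag{A.6}$$
The conditions on $t_\circ$ and $B$ imply
$$F(\lambda_\circ)\ge c\lambda_\circ np,\qquad F(\Lambda)=o(p),\qquad R^*\le R(\Lambda)\le Cnp.\tag{A.7}$$

The next lemma is the source of the constant in (4.1). For $j\in\{-1,0,1,2\}$, let
$$k_j(\lambda,x,s)=(2|x|-\lambda)\,\phi_s(|x|-\lambda)\,\mathrm I\{|x|\ge\lambda-j/\lambda\},$$
and let $\bar k_j(\lambda,\theta,s)$ be its mean under $x\sim N(\theta,s^2)$. Put $\rho(\lambda)=\{\log\lambda/(32\pi)\}^{1/4}$, so that $\rho(\Lambda)\sim\rho_p$.

**Lemma A2.** *Let $s\in[1,\omega]$ and $\lambda\to\infty$. For $\theta\ge\lambda/2$ and $u=(\theta-\lambda)/s$,*
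$$\Phi\Big(\frac u{\sqrt2}-1\Big)\frac{\theta e^{-u^2/4}}{2\sqrt\pi s}\le\bar k_{-1}(\lambda,\theta,s)\le\bar k_2(\lambda,\theta,s)\preceq\frac{\theta e^{-u^2/4}}{2\sqrt\pi s}.\tag{A.8}$$
*For $|\theta|\le1/\lambda$, $\bar k_2(\lambda,\theta,s)\le Cr(\lambda,0,s)/\lambda$. For $|\theta|>1/\lambda$ and all $\lambda'\ge\lambda$,*
$$\bar k_2(\lambda,\theta,s)\preceq\rho(\lambda)\,r(\lambda',\theta,s).\tag{A.9}$$

**Proof.** By symmetry take $\theta\ge0$. We have
$$\phi_s(x-\lambda)\phi_s(x-\theta)=\frac{e^{-u^2/4}}{2\sqrt\pi s}\,\phi_{s/\sqrt2}\Big(x-\frac{\lambda+\theta}2\Big).$$
Under the last density, $2x-\lambda$ is $N(\theta,2s^2)$. Its absolute mean is at most $\theta+2s$. Its conditional mean given $x\ge\lambda+1/\lambda$ is at least $\theta$, and that event has probability at least $\Phi(u/\sqrt2-1)$. The contribution of negative $x$ obeys the same upper bound multiplied by $e^{-\theta\lambda/s^2}$. This proves (A.8).

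Next, $\bar k_2\le C\lambda P(|x|\ge\lambda-2/\lambda)$. For $\theta\le1/\lambda$ this is at most $C\phi(\lambda/s)\le Cr(\lambda,0,s)/\lambda$. For $1/\lambda<\theta<\lambda/2$ it is $o(\lambda^{-2})$, and (A.9) follows from Lemma A1(i).

Let $\theta\ge\lambda/2$. By Lemma A1(ii) we may take $\lambda'=\lambda$. If $u>2\sqrt{\log\lambda}$, then $\bar k_2\le C$ by (A.8), while $r\ge c$. Otherwise, use
$$r\succeq s^2\Psi(-u)+\theta^2\bar\Phi(u)\ge2s\theta\{\Psi(-u)\bar\Phi(u)\}^{1/2}.$$
Together with (A.8) and $s\ge1$, this gives
$$\frac{\bar k_2}r\preceq G(u):=\frac{e^{-u^2/4}}{4\{\pi\Psi(-u)\bar\Phi(u)\}^{1/2}}.$$
The function $G$ is continuous and tends to zero at $-\infty$. By Mills' ratio, $G(u)^4\sim u^2/(128\pi)$ as $u\to\infty$. Its supremum over $u\le2\sqrt{\log\lambda}$ is therefore $\sim\rho(\lambda)$. □

**A Gaussian coupling.** Regressing variable $j$ on variable $i$ gives
$$y_e=\theta_eU_i+\{U_i(s_e^2-\sigma_e^2)\}^{1/2}\xi_e,\qquad U_i=\hat\sigma_{ii}/\sigma_{ii}.$$
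Here $nU_i$ is $\chi^2_{n-1}$, $\xi_e$ is standard normal for $i\ne j$, and $\xi_{ii}=0$. The event
$$\mathcal E_0=\Big\{\max_e|\xi_e|\le3\Lambda,\ \max_i|U_i-1|\le C\Lambda/\sqrt n\Big\}$$
has probability $1-O(p^{-6})$. On it, $|y_e-\theta_e|\le C_0\Lambda$ for all $e$ and a constant $C_0$.

Call $e$ *large* if $|\theta_e|>(C_0+2+8\omega)\Lambda$, and *small* otherwise. Diagonal entries are large. Let $\lambda\le\Lambda$. A large entry has $r(\lambda,\theta_e,g_e)\sim g_e^2$. On $\mathcal E_0$ it is never set to zero, and
$$(2|y_e|-\lambda)\phi_{\hat g_e}(|y_e|-\lambda)\le p^{-3}.\tag{A.10}$$

Put $\delta=n^{-1/6}$ and $\epsilon=\Lambda\delta$, so that $\epsilon\to0$. For small $e$, let $w_e=\theta_e+s_e\xi_e$. On $\mathcal E_0$,
$$|y_e-w_e|\le C\Lambda^2/\sqrt n\le\delta.$$
Also on $\mathcal E_0$, $\hat s_e-s_e=O(\Lambda/\sqrt n)=o(\Lambda^{-2})$ for all $e$. For small $e$, the same bound holds for $g_e-s_e$ and $\hat g_e-s_e$. By stability these scales may be interchanged at the cost of a factor $1+o(1)$.

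Define $K_j(\lambda)=\sum_{e\text{ small}}k_j(\lambda,y_e,s_e)$ and $\bar K_j(\lambda)=\sum_{e\text{ small}}\bar k_j(\lambda,\theta_e,s_e)$.

**Lemma A3.** *There is an event $\mathcal E\subset\mathcal E_0$ of probability $1-O(p^{-6})$ on which, for all $\lambda\in I$:*

*(i) $L(\lambda)\sim R(\lambda)$;*

*(ii) $\sum_{\theta_e=0}y_e^2\,\mathrm I\{|y_e|\ge\lambda\}=\{1+o(1)\}\sum_{\theta_e=0}r(\lambda,0,s_e)+o(p)$;*

*(iii) $K_1(\lambda)\preceq\bar K_2(\lambda)+o(p)$ and $\bar K_{-1}(\lambda)\preceq K_0(\lambda)+o(p)$.*

**Proof.** *Step 1: Lipschitz functions.* As in Jiang and Zhang (2013), we apply Gaussian concentration to the root of a sum of squares. Let the deterministic functions $\psi_e:\mathbb R\to[0,C\Lambda]$ be $C\Lambda/\delta$-Lipschitz.

Write $(y_e)=n^{-1/2}\Sigma^{1/2}Z'Z\Sigma^{1/2}$, where $Z$ is an $(n-1)\times p$ standard normal matrix. The convex set where the spectral norm of $Z$ is at most $3\sqrt p$ has probability at least $1-e^{-p/2}$ (Davidson and Szarek, 2001, Theorem II.13). On this set, the map $Z\mapsto(y_e)$ is $6\nu\sqrt{p/n}$-Lipschitz in the Frobenius norm.

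Let $W$ be $\{\sum_e\psi_e(y_e)^2\}^{1/2}$ evaluated at the projection of $Z$ onto that set. Its Lipschitz constant is $\ell\le C\epsilon\delta\sqrt p$. Gaussian concentration gives $\mathrm{Var}(W)\le\ell^2$ and $P(|W-\mathrm EW|>x)\le2e^{-x^2/(2\ell^2)}$ (Boucheron, Lugosi and Massart, 2013). Hence $|W-(\mathrm EW^2)^{1/2}|\le2\epsilon\sqrt p$ with probability $1-O(e^{-cn^{1/3}})$. Squaring gives, with probability of the same form,
$$\sum_e\psi_e(y_e)^2=\{1+O(\epsilon)\}\sum_e\mathrm E\psi_e(y_e)^2+O(\epsilon p).\tag{A.11}$$

*Step 2: discontinuous functions.* For small $e$, let $f_e(\lambda,x)$ take values in $[0,C^2\Lambda^2]$. Let $f_e^+(\lambda,x)$ and $f_e^-(\lambda,x)$ be the supremum and infimum of $f_e(\lambda',x')$ over $\lambda'\in I$, $|\lambda'-\lambda|\le\delta$ and $|x'-x|\le2\delta$.

Cut $I$ into $O(\Lambda/\delta)$ intervals $J$ of length at most $\delta$. For each $J$, set
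$$\psi_e(x)=\sup_{\lambda'\in J,\ x'\in\mathbb R}\{f_e(\lambda',x')^{1/2}-(C\Lambda/\delta)|x-x'|\}.$$
This function satisfies the conditions of Step 1, and only $|x'-x|\le\delta$ matters in the supremum. So on $\mathcal E_0$, for $\lambda\in J$,
$$f_e(\lambda,y_e)\le\psi_e(y_e)^2\le f_e^+(\lambda,w_e).$$
The corresponding infimum, with a plus sign, gives the reverse inequalities with $f_e^-$. The complement of $\mathcal E_0$ contributes $O(\Lambda^2p^{-4})$ to the sum of expectations in (A.11). We take a union bound over $J$ and use $\log p=o(n^{1/3})$. With probability $1-O(p^{-6})$, for all $\lambda\in I$,
$$\sum_e\mathrm Ef_e^-(\lambda,w_e)\preceq\sum_ef_e(\lambda,y_e)+o(p),\qquad\sum_ef_e(\lambda,y_e)\preceq\sum_e\mathrm Ef_e^+(\lambda,w_e)+o(p).$$

*Step 3: the three claims.* Take $f_e=\min\{(x\mathrm I\{|x|\ge\lambda\}-\theta_e)^2,\,C^2\Lambda^2\}$. Choose $C$ so that the cap is inactive within $2\delta$ of $w_e$ whenever $|\xi_e|\le3\Lambda$. On that event, $f_e^\pm(\lambda,w_e)$ lie between the two quantities
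$$(|w_e-\theta_e|\pm2\delta)_+^2\,\mathrm I\{|w_e|\ge\lambda\mp3\delta\}+\theta_e^2\,\mathrm I\{|w_e|<\lambda\pm3\delta\}.$$
Now $(|d|\pm2\delta)_+^2=d^2+O(\delta)(1+d^2)$ and $\bar\Phi\le C\Psi$. By stability,
$$\mathrm Ef_e^\pm(\lambda,w_e)=\{1+o(1)\}r(\lambda,\theta_e,g_e)+O(p^{-3}).$$
Applying Step 2 to the entries with $\theta_e=0$ proves (ii). Applying it to all small entries handles their share of (i).

For large entries, use (A.11) with $\psi_e(x)=\min(|x-\theta_e|,C_0\Lambda)$. Here $\mathrm E(y_e-\theta_e)^2=g_e^2+O(1/n)$. The cap changes this by $O(p^{-3})$, because the fourth moments are bounded. Since $R\ge cp$, (i) follows.

Finally, for $|x|\le C\Lambda$, stability and $\delta=o(1/\Lambda)$ give $k_1^+\preceq k_2$ and $k_{-1}\preceq k_0^-$. The remaining values of $x$ contribute $O(p^{-3})$ to each expectation. Step 2 then proves (iii). □

**Proof of Proposition 1.** By (A.4) and (A.7), $\lambda^*>\lambda_\circ$. On $\mathcal E$, for $\lambda\le\lambda_\circ$, the triangle inequality gives
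$$L(\lambda)^{1/2}\ge V[\lambda_\circ,\infty)^{1/2}-L(\infty)^{1/2}\ge L(\lambda_\circ)^{1/2}-2L(\infty)^{1/2}.$$
Therefore
$$L(\lambda)\ge F(\lambda_\circ)/3\ge c\lambda_\circ np\qquad(0\le\lambda\le\lambda_\circ).\tag{A.12}$$
Moreover, $\sup_{\lambda\le\Lambda}L(\lambda)\le2\sum_e(y_e-\theta_e)^2+2p^2\Lambda^2$. By the Cauchy–Schwarz inequality,
$$\mathrm E\Big\{\mathrm I_{\mathcal E^c}\sup_{\lambda\le\Lambda}L(\lambda)\Big\}=O(\Lambda^2/p).\tag{A.13}$$
These facts and Lemma A3(i) prove the proposition, and show that $n\mathcal R^*\sim R^*$. □

Until the proof of Proposition 2 we argue on $\mathcal E$. The iteration is $\lambda_h=T(\lambda_{h-1})$, where $T(a)$ is the smallest minimizer over $[0,\Lambda]$ of
$$Q(\lambda;a)=\sum_{|y_e|<a}r(\lambda,0,\hat s_e)+\sum_{|y_e|\ge a}r(\lambda,|y_e|,\hat g_e).$$
Let $H(b;a)=2b\sum_{|y_e|<a}\phi_{s_e}(b)$ and $H(b)=H(b;\infty)$. Since $r(b,0,s)\sim2s^2b\,\phi_s(b)$, we have $F(b)\preceq\omega^2H(b)$.

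**Lemma A4.** *Let $a\in[\lambda_\circ,\Lambda]$ and $b=T(a)$.*

*(i) $b>\lambda_\circ$, and $\#\{e:|y_e|\ge\lambda_\circ\}\preceq F(\lambda_\circ)/\lambda_\circ^2=o(p^2)$.*

*(ii) If $b\le a$, then $T(b)\le b$.*

*(iii) If $b>a$, then $V[a,b+1]\le Ca\,F(\min\{b,a+1\})$.*

*(iv) If $b<\Lambda$ and $a\ge b-1/b$, then $H(b;a)\preceq K_1(b)+1$.*

*(v) If $b<\Lambda$ and $b-1\le a\le b$, then $K_0(b)\preceq H(b)$.*

**Proof.** (i) By (A.5) and (A.7), $L(\lambda_\circ)\preceq F(\lambda_\circ)$ and $L(\infty)=o\{F(\lambda_\circ)\}$. The triangle inequality gives $V[\lambda_\circ,\infty)\preceq F(\lambda_\circ)$, which proves the count. Keeping only the first sum in $Q$, we get $Q(\lambda;a)\succeq F(\lambda_\circ)$ for $\lambda\le\lambda_\circ$.

Now let $v=\lambda_\circ+\lambda_\circ^{-1/2}<\Lambda$. For $x\ge\lambda_\circ$,
$$r(v,x,g)\le g^2+x^2\bar\Phi\{(x-v)/g\}\preceq\lambda_\circ^2/2.$$
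Also $F(v)=o\{F(\lambda_\circ)\}$ by (A.3). Hence $Q(v;a)\preceq F(\lambda_\circ)/2$, and no $\lambda\le\lambda_\circ$ is a minimizer.

(ii) For $\lambda>b$, the difference $Q(\lambda;b)-Q(b;b)$ equals
$$Q(\lambda;a)-Q(b;a)+\sum_{b\le|y_e|<a}\big\{r(\lambda,|y_e|,\hat g_e)-r(b,|y_e|,\hat g_e)+r(b,0,\hat s_e)-r(\lambda,0,\hat s_e)\big\}.$$
This is nonnegative by the definition of $b$, Lemma A1(iv), and the monotonicity of $r(\cdot,0,s)$.

(iii) Put $v=\min\{b,a+1\}-1/a$. By Lemma A1(iv),
$$0\ge Q(b;a)-Q(v;a)\ge(c/a)V[a,b+1]-2F(v).$$
By (A.3), $F(v)\le CF(v+1/a)$.

(iv), (v) The minimizer is interior, so $\partial_\lambda Q(b;a)=0$. Since $a\ge b-1$, (A.2) yields
$$H(b;a)\sim\sum_{|y_e|\ge a}(2|y_e|-b)\phi_{\hat g_e}(|y_e|-b).$$
All summands are positive. Both claims follow from stability and (A.10). □

**Proof of Theorem 1.** Lemma A4(i) keeps the sequence in $[\lambda_\circ,\Lambda]$. By Lemma A4(ii), it never rises after the first step at which it fails to rise. The map $T$ depends on $a$ only through the set $\{e:|y_e|\ge a\}$, so it takes finitely many values. Hence the sequence is eventually constant. □

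**Proof of Theorem 2.** Let $m=p^{2-\beta+o(1)}$ be the number of nonzero off-diagonal entries, and $\theta=\sqrt{2\gamma\log p}$. As $\beta<\tau_2<1$, we have $p=o(m)$. Write $\lambda=x\sqrt{2\log p}$. For $x$ bounded away from zero, $F(\lambda)\sim H(\lambda)=p^{2-x^2+o(1)}$.

*The target level.* At $x=\sqrt{\tau_1}$ we have $R(\lambda)=O(m)$. For $x\le\sqrt\beta/2$, $R(\lambda)/m\to\infty$ by Lemma A1(i). For $x\ge\sqrt\gamma$, $R(\lambda)\ge m\theta^2/3$. Between these two values of $x$, (A.2) gives
$$R'(\lambda)=p^{2-\beta-(\sqrt\gamma-x)^2+o(1)}-p^{2-x^2+o(1)}+O(pe^{-cn}).$$
By (3.1), $t^*\to\tau_1$.

*Upper bound on the limit.* Let $b_\pm=(\sqrt{\tau_2}\pm\eta)\sqrt{2\log p}$. Fix $\eta>0$ small enough that $0<b_-<b_+<\theta$ and $F(b_+)/p\to\infty$. By (A.8), Lemma A3(iii) and (3.1),
$$K_0(v)\ge p^cF(b_+)\qquad(b_+\le v\le\theta+1).\tag{A.14}$$
Suppose that $a\in[\lambda_\circ,\theta]$ and $b=T(a)\ge\max(a,b_+)$. Each of the following cases is impossible.

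- If $b\le a+1$, then (A.14) contradicts Lemma A4(v).
- If $b>a+1$ and $a<b_+$, then Lemma A3(ii) gives $V[a,a+1]\succeq F(a)$. This contradicts Lemma A4(iii).
- If $b>a+1$ and $a\ge b_+$, then Lemma A1(iv), (A.2) and (A.14) give $Q(b;a)-Q(a;a)\ge\frac12\int_a^{a+1}vK_0(v)\,dv-2F(a)>0$. This contradicts the definition of $b$.

So the iterates never exceed $\theta$, and their fixed point $b$ is below $b_+$.

*Lower bound on the limit.* Suppose $b\le b_-$. By Lemma A4(i), $H(b;b)\sim F(b)$. Lemmas A4(iv), A3(iii) and A2 then give
$$F(b)\le o\{F(b)\}+Cm\theta e^{-(\theta-b_-)^2/4}+o(p).$$
By (3.1), the right side is $o\{F(b)\}$, a contradiction. Since $\eta$ is arbitrarily small, the theorem follows. □

**Proof of Theorem 3(i).** Let $\underline R(a)=\min_{a\le\lambda\le\Lambda}R(\lambda)$. We prove that
$$\underline R(\lambda_h)\preceq\underline R(\lambda_0)\quad\text{for all }h,\tag{A.15}$$
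$$F(\lambda_h)\preceq\omega^2\rho(\lambda_h)R^*\quad\text{for }h\ge\Lambda^2.\tag{A.16}$$
Part (i) then follows from (A.5) and Lemma A3(i). By Theorem 1, it suffices to treat finite $h$.

*Proof of (A.15).* Let $z\ge\lambda_0$ attain $\underline R(\lambda_0)$, and put $z'=z+z^{-1/2}$. If $\lambda_h\le z$, the claim is immediate. If $z<\lambda_h\le z'$, it follows from (A.6). So suppose $\lambda_h>z'$. By (A.1) and (A.6), it suffices to show that
$$V[z',\lambda_h)=o\{R(z)\}.$$
Note that $z'F(z')=o\{F(z)\}=o\{R(z)\}$, by (A.3) and (A.4).

The rising steps $[\lambda_j,\lambda_{j+1})$ are disjoint and cover $[z',\lambda_h)$. Let $[a_0,b_0)$ be the step containing $z'$. As long as $b_k+1<\lambda_h$, let $[a_{k+1},b_{k+1})$ be the step containing $b_k+1$. The intervals $[a_k,b_k+1]$ cover $[z',\lambda_h)$, and $a_{k+1}\ge b_k\ge z'+k$. By Lemma A4(iii) and (A.3),
$$\sum_{k\ge1}V[a_k,b_k+1]\le C\sum_{k\ge0}(z'+k)F(z'+k)\le Cz'F(z').$$

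It remains to treat $k=0$. If $z'\le a_0+1$, Lemma A4(iii) again gives the bound $Cz'F(z')$. Otherwise $b_0>a_0+1$, and
$$V[a_0,b_0+1]\le Ca_0F(a_0+1)=o\{F(a_0)\}=o\{L(a_0)\}.$$
Then (A.1) shows that $L(a_0)\sim L(z')\preceq R(z)$. So this term is also $o\{R(z)\}$.

*Proof of (A.16).* Call step $j$ *slow* if $\lambda_{j-1}\ge\lambda_j-1/\lambda_j$. Any other step increases $\lambda^2$ by more than one, so one of the first $h$ steps is slow. Let $j\le h$ be the last slow step, and put $a=\lambda_{j-1}$ and $b=\lambda_j$. Since $b\le\lambda_h$, it suffices to prove $F(b)\preceq\omega^2\rho(b)R^*$.

If $\lambda^*\le b$, then $F(b)\le2R^*$ by (A.4). So let $b<\lambda^*\le\Lambda$. By (A.3)–(A.5),
$$\#\{e:|y_e|\ge a\}\le\#\{e:|\theta_e|\ge1\}+L(b-1/b)\le CR(b).$$
Each summand of $H(b)$ is $o(1)$, so $H(b)-H(b;a)=o\{R(b)\}$. Lemmas A4(iv) and A3(iii) now give
$$F(b)\preceq\omega^2\bar K_2(b)+o\{R(b)\}.$$
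Lemma A2 with $\lambda'=\lambda^*$ gives $\bar K_2(b)\preceq\rho(b)R^*+o\{F(b)\}$. Finally, $R(b)\preceq R^*+F(b)$ by (A.5). Absorbing the terms $o\{F(b)\}$ into the left side completes the proof. □

**Proof of Theorem 3(ii) and (4.1).** Let $q=\lfloor p/2\rfloor$ and $d=\lceil\log p\rceil$. Give the first $q$ variables variance 1 and the others variance $\omega$. This determines $F$. The entries with $s_e=\omega$ dominate both $F$ and $H$, so $H\sim F/\omega^2$ on $I$.

Let $m\sim dp$ be the number of ordered pairs with $i,j\le q$ and $0<|i-j|\le d$. Define $z$, $u$ and $\theta$ by
$$F(z)=2\omega^2\rho_pm,\qquad z^2\bar\Phi(u)=1,\qquad\theta=z+u.$$
Then $z\sim\omega\sqrt{2\log p}$, $u^2\sim2\log\log p$, and $\lambda_\circ<z<\theta<\Lambda$.

Set $\sigma_{ij}=\theta/\sqrt n$ on those $m$ pairs, and set the other off-diagonal entries to zero. As $d\theta/\sqrt n\to0$, the matrix belongs to $\mathcal U$. With $G$ as in the proof of Lemma A2,
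$$\frac{\theta e^{-u^2/4}}{2\sqrt\pi}\sim2G(u)\sim2\rho_p.\tag{A.17}$$
By Lemma A1(iii), stability and (A.3),
$$R^*\le R(z+z^{-1/2})\preceq F(z+z^{-1/2})+m\{1+\theta^2\bar\Phi(u)\}+Cp\sim2m.$$

Let $b$ be a fixed point, and fix $\eta>0$. There are four ranges.

- If $b\le\lambda_\circ$, then $L(b)/(\rho_pm)\to\infty$ by (A.12).
- If $\lambda_\circ<b\le z+\eta/z$, then $R(b)\ge F(b)\succeq e^{-\eta}F(z)$. The first inequality holds because each nonzero entry has risk at least $c$, whereas $r(b,0,s_e)=o(1)$.
- If $z+\eta/z<b\le z+1$, then $K_0(b)\succeq2\rho_pm$ by (A.8), (A.17) and Lemma A3(iii). But (A.3) gives $H(b)\preceq2e^{-\eta/(2\omega^2)}\rho_pm$. By Lemma A4(v), this range contains no fixed point.
- If $b>z+1$, then $R(b)\succeq m\theta^2\bar\Phi(u-1)\ge me^{u-1}$, and $e^u/\rho_p\to\infty$.

Since $\eta$ is arbitrary, $L(b)\succeq2\omega^2\rho_pm\succeq\omega^2\rho_pR^*$. This proves (ii). For either start in (4.1), $\underline R(\lambda_0)=R^*$. So (4.1) follows from (i), (ii) and (A.13). □

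**Proof of Theorem 4.** By (4.2), $\tilde\lambda^2=\min\{\Lambda^2,\lambda_h^2+2\log(1+\lambda_h^2/2)\}$. Hence $\lambda_h\le\tilde\lambda\le\lambda_h+\lambda_h^{-1/2}$. By (A.6) and (A.15),
$$\underline R(\tilde\lambda)\preceq\underline R(\lambda_h)\preceq R^*.$$
If $\tilde\lambda=\Lambda$, then $F(\tilde\lambda)=o(p)=o(R^*)$. Otherwise, (A.3) and (A.16) give
$$F(\tilde\lambda)\le C\lambda_h^{-1/\omega^2}\rho(\lambda_h)R^*=o(R^*).$$
By (A.5), $R(\tilde\lambda)\sim R^*$. Proposition 1 and (A.13) finish the proof. □

**Proof of Proposition 2.** Let $\alpha=\sqrt{n_1/n}$ and
$$R_1(\lambda)=\sum_er(\alpha\lambda,\alpha\theta_e,g_e)=\alpha^2\sum_er(\lambda,\theta_e,g_e/\alpha).$$
Write $A=D_t(S_1^v)-\Sigma$. Apply Lemma A3(i) and (A.12) to each training sample, with $\alpha\lambda_\circ$ in place of $\lambda_\circ$. This gives $n_1\|A\|_F^2\sim R_1(\lambda)\ge cp$ on $[\lambda_\circ,\Lambda]$, and $n_1\|A\|_F^2/(np)\to\infty$ on $[0,\lambda_\circ]$. Also $R_1(\Lambda)\le Cnp$.

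The cross term is handled as in Bickel and Levina (2008, Theorem 3). Given $S_1^v$, there are at most $p^2+1$ matrices $A$. For each of them,
$$\mathrm{tr}\{A(S_2^v-\mathrm ES_2^v)\}=n_2^{-1}\sum_k\kappa_k(\zeta_k-\mathrm E\zeta_k),$$
where the $\zeta_k$ are independent $\chi^2_{n_2-1}$ variables and $\sum_k\kappa_k^2\le\nu^2\|A\|_F^2$. We use Bernstein's inequality and $\mathrm ES_2^v=(1-1/n_2)\Sigma$. With probability $1-O(p^{-6})$, for all these $A$,
$$|\mathrm{tr}\{A(S_2^v-\Sigma)\}|\le C\|A\|_F\big(\sqrt{\log p/n_2}+\sqrt p/n_2\big)=o(\|A\|_F^2).$$
Up to a term free of $t$, the CV criterion is thus $\{1+o(1)\}\sum_v\|A\|_F^2$. Its minimizer $\hat\lambda$ satisfies
$$\hat\lambda\ge\lambda_\circ,\qquad R_1(\hat\lambda)\sim\min_{\lambda_\circ\le\lambda\le\Lambda}R_1(\lambda).$$

(i) Large entries contribute $\sim g_e^2$ to both $R_1$ and $R$. Stability for the small entries gives $|\log(R_1/R)|\le C\Lambda^2n_2/n+o(1)$. The claim follows from Lemma A3(i).

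(ii) Let $z=\sqrt{2\log p}$ and $\theta=z+4\sqrt{\log z}$. Take $\Sigma$ tridiagonal, with unit diagonal and off-diagonal entries $\theta/\sqrt n$. Then $R^*\le R(z+1)\le Cp$. By Lemma A1(i),
$$F(\alpha\hat\lambda)\le2R_1(\hat\lambda)\le3R_1(\Lambda)\le Cp\log p.$$
Since $F(z-1)\ge cpe^z$, we must have $\alpha\hat\lambda\ge z-1$. Hence $\hat\lambda\ge z-1+cz/\log n$, which exceeds $\theta$ because $\log n\le z^{2/3}$. It follows that $L(\hat\lambda)\sim R(\hat\lambda)\ge cp\theta^2\ge c(\log p)R^*$. □
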